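# Optimal Active Learning of Two-Source Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quartet (2-by-2) queries are needed to identify a 2-by-$N$ network topology when the tree $T$ of one source is known. Sattari, Kurant, Anandkumar, Markopoulou and Rabbat proved that $\lceil N/2\rceil$ queries are necessary and that their Receiver Elimination Algorithm (REA) succeeds with $N-1$. We close this factor-two gap asymptotically for every tree, and exactly for large classes of trees. Let $Q^*(T)$ be the optimal worst-case number of queries of a deterministic algorithm, and let $d_v$ be the number of children of a branching point $v$. We prove that
$$\Big\lceil \tfrac12\sum_v d_v\Big\rceil\le Q^*(T)\le\sum_v\lceil d_v/2\rceil .$$
The bounds coincide when all $d_v$ are even. In particular, every binary tree requires exactly $N-1$ queries. For arbitrary trees, we give a linear-time algorithm that uses at most $(1+o(1))Q^*(T)$ queries, uniformly in $T$.

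## I. Introduction

Network tomography recovers the internal structure of a network from probes exchanged between its end hosts [4]. Probes consume bandwidth, so a basic question is how few measurements suffice. With several sources, the usual approach is to measure small components and then merge them [2].

Sattari et al. [1] posed the merging step as an active learning problem. The tree $T$ from a source $S_1$ to $N$ receivers is known. An algorithm repeatedly selects two receivers and learns the quartet that they form with $S_1$ and a second source $S_2$. It must locate the link of $T$ on which each path from $S_2$ joins. The two theorems of [1] give
$$\lceil N/2\rceil\le Q^*(T)\le N-1. \tag{1}$$
Neither bound depends on the shape of $T$, and we show that each can be off by a factor approaching two. We make three contributions.

1) We prove the lower bound $\lceil\frac12\sum_v d_v\rceil$ (Theorem IV.1). It equals $N-1$ on every binary tree, where REA is therefore optimal. The bound for binary trees holds even if the tree of $S_2$ is also given (Theorem VII.1).

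2) We give a simple Pairing Algorithm that uses at most $\sum_v\lceil d_v/2\rceil$ queries (Theorem V.1). It never uses more queries than REA, and it uses fewer whenever some $d_v\ge4$. It is within a factor $4/3$ of optimal on every tree and exactly optimal on many (Corollary VI.5).

3) Our main result is a Cluster Algorithm that runs in linear time and, on every tree, uses at most
$$Q^*(T)+O\!\left(\frac{N(\log\log N)^2}{\log N}\right)=(1+o(1))\,Q^*(T)$$
queries (Theorem VI.1).

Section II reviews earlier work, and Section III sets up the model. Section IV proves the lower bound. Sections V and VI present the two algorithms and compare them to REA. Section VII gives extensions, and Section VIII closes with what remains open.

## II. Related Work

**Tomographic approaches.** Rabbat, Coates and Nowak [2] reduced multiple-source tomography to 2-by-2 components. Sattari, Fragouli and Markopoulou [3] gave a merging algorithm and a lower bound of $N/2$ quartets. The closest work is [1], whose model we use. We know of no later improvement of (1). The bottom-up order of our Pairing Algorithm comes from REA. Other multiple-source methods use different data, such as hop counts, latencies or path weights [5], [6].

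**Group testing.** We rewrite a quartet as two Boolean tests on paths. Such tests are standard in Boolean tomography [7] and in graph-constrained group testing, both non-adaptive [8], [9] and adaptive [10]. That work seeks a typically small set of faulty elements. Here there is no sparsity assumption, every tested path ends at a receiver, and tests come in pairs.

**Decomposition methods.** The Cluster Algorithm uses three known ideas. Lipton and Tarjan [11] obtain approximations by deleting a small separator and solving the pieces exactly. Gabow and Tarjan [12] handle small subtrees by table lookup. Pettie and Ramachandran [13] precompute optimal decision trees for small instances. What we add is a local cost whose sum over the pieces bounds every adaptive algorithm from below (Lemma VI.2) and can nearly be attained (Lemma VI.3).

## III. Problem Statement

**Topology.** We adopt the routing assumptions of [1], [2].

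- **A1.** Each source $S_a$ has one path $P_{ai}$ to each receiver $R_i$.
- **A2.** Two paths from one source do not meet again after branching.
- **A3.** Two paths to one receiver do not separate after joining.

As in [1], the logical tree $T$ starts with one link from $S_1$ to a first branching point, which we call $\rho$. By a *node* we mean a branching point or a receiver of $T$. Each branching point $v$ has $d_v\ge2$ children, and sums involving $d_v$ run over branching points. We write $T_v$ for the subtree with top node $v$, and put
$$L=\sum_v d_v .$$
Thus $L$ is the number of nodes other than $\rho$, and $\sum_v(d_v-1)=N-1$.

The path $P_{2i}$ joins $P_{1i}$ at a point $J_i$ on a link of $T$. A *placement* specifies this link for every $i$. It is *feasible* if some network satisfying A1–A3 realizes it. The receiver $R_i$ *reaches* a node $v$ of $P_{1i}$ if $J_i$ lies above $v$. A node is *reached* if some receiver reaches it. Every receiver reaches itself.

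**Queries.** Let $b$ be the lowest common ancestor of two receivers $R_i$ and $R_j$. The query $(R_i,R_j)$, which we call a query *at* $b$, reveals which of the two reach $b$. The quartet types 1, 2, 3 and 4 of [1] mean, respectively, both, only $R_i$, only $R_j$, and neither.

**Objective.** An algorithm is given $T$, chooses queries adaptively, and must output the placement. Algorithms are deterministic and answers are noiseless. We let $Q^*(T)$ be the least number of queries with which some algorithm identifies every feasible placement.

**Boolean description.** Assign a bit $y_v$ to each node $v\ne\rho$. Starting from $R_i$, climb from a node $v$ to its parent as long as $v\ne\rho$ and $y_v=1$. Place $J_i$ on the link that enters the node where the climb stops.

**Lemma III.1.** *The placements obtained from bit vectors are exactly the feasible placements.*

*Proof.* We show that both properties are equivalent to the following condition.

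(F) Two receivers that reach a common node have their joining points on the same link.

Suppose that $R_i$ and $R_j$ reach $v$ in some network. By A2, the paths $P_{2i}$ and $P_{2j}$ coincide from $S_2$ to $v$. The paths $P_{1i}$ and $P_{1j}$ coincide from $S_1$ to $v$. Hence $J_i=J_j$.

Conversely, assume (F). Put one joining point on each link used by the placement, and connect $S_2$ to these points through one new branching point. By (F), routes that enter $T$ at different points share no node of $T$. So A1–A3 hold.

A placement obtained from bits satisfies (F), because two climbs that meet stop together. Conversely, given (F), set $y_v=1$ exactly when some receiver of $T_v$ reaches the parent of $v$. In that case all receivers reaching $v$ reach its parent, so the climbs reproduce the placement. ∎

For a receiver $R$ and a branching point $b$ above it, let $W(R,b)$ be the set of nodes on the path from $R$ to $b$, including $R$ and excluding $b$. The *test* $(R,b)$ has the value
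$$\prod_{v\in W(R,b)}y_v ,$$
which is 1 exactly when $R$ reaches $b$. A query at $b$ consists of two tests that end at $b$ and pass through different children of $b$. Any single test can be performed with one query, since $d_b\ge2$.

We use two facts repeatedly. The bits of the reached nodes determine the placement. Flipping the bit of a reached node changes the placement, so an algorithm cannot stop while such a flip is consistent with its answers.

## IV. Lower Bound

**Theorem IV.1.** *Every tree satisfies $Q^*(T)\ge\lceil L/2\rceil$. In particular, $Q^*(T)\ge N-1$ if $T$ is binary.*

The following example shows why it is not enough to count the $L$ bits.

**Example 1.** Let $\rho$ have two children, one with receivers $R_1,R_2$ and the other with receivers $R_3,R_4$. If all bits are 1, the queries $(R_1,R_3)$ and $(R_2,R_4)$ reveal six bits with four tests. An adversary should therefore answer 0 to long tests. But zeros can also help the algorithm: if $y_{R_1}=y_{R_2}=0$, the bit of their parent need not be learned. Our adversary avoids both losses by postponing the choice of which bit explains an answer 0. ∎

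**Lemma IV.2.** *There is an adversary that forces every algorithm asking single tests to make at least $L$ tests. If $\rho$ is unreached in the resulting placement, it forces at least $L+2$.*

*Proof.* Each node other than $\rho$ is either *open* or *fixed* to 0 or 1. An open node $c$ may carry a *flag*, which records the constraint
$$y_c\,y_{\mathrm{parent}(c)}=0 .$$
A node loses its flag when it is fixed. A node is *lit* if it is a receiver or has a child fixed to 1. A bit vector is *admissible* if it agrees with all fixed values and flags. Initially, all nodes other than $\rho$ are open and unflagged. We count tests by placing coins on nodes, with at most one new coin per test.

*The strategy.* Consider a test $(R,b)$. If $W(R,b)$ contains a node fixed to 0, answer 0. If all its nodes are fixed to 1, answer 1. Nothing changes in these two cases.

Otherwise, let $c$ be the lowest open node of $W(R,b)$, and let $v$ be its parent. All nodes of $W(R,b)$ below $c$ are fixed to 1, so $c$ is lit. Apply the matching rule.

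1. *$v$ is lit.* Fix $c$ to 0, give it a coin, and answer 0.
2. *$v$ is unlit, $v=b$, and $c$ is unflagged.* Fix $c$ to 1, give it a coin, and answer 1. If $v$ has a flagged child, fix that child to 0.
3. *$v$ is unlit, $v=b$, and $c$ is flagged.* Fix $c$ to 0, give it a coin, and answer 0.
4. *$v$ is unlit, $v\ne b$, and $v$ has no flagged child.* Flag $c$, give it a coin, and answer 0.
5. *$v$ is unlit, $v\ne b$, and $v$ has a flagged child $c'$, possibly $c$ itself.* Fix $v$ to 0, give it a coin, and answer 0. Remove the flag from $c'$, leave $c'$ open, and move its coin to $v$.

*Invariants.* The following statements hold at all times.

- **I1.** Every node fixed to 1 is lit.
- **I2.** Every flagged node is lit. Its parent is open, is unlit, and has no other flagged child.
- **I3.** Every admissible vector agrees with all answers given.
- **I4.** Every fixed or flagged node holds a coin. Every fixed node with an unlit parent holds at least two.

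I1 holds because only Rule 2 fixes a node to 1, and lit nodes stay lit. In Rules 4 and 5, the node $v$ belongs to $W(R,b)$, so it is not fixed to 0. By I1 it is not fixed to 1 either. Hence it is open when the rule is applied.

It follows that I2 holds when a flag is created. The parent of a flagged node is unlit, so only Rule 5 can fix it and only Rule 2 can light it. Both rules remove the flag. This proves I2.

For I3, a flag is removed only when one of the two nodes in its constraint is fixed to 0. The admissible set therefore never grows. After each rule, the current answer is correct for all admissible vectors. For Rule 4, this is because both $c$ and $v$ belong to $W(R,b)$.

For I4, the nodes fixed by Rules 1 and 2 hold a coin and have a lit parent afterwards. The nodes fixed by Rules 3 and 5 hold two coins. A coin leaves a node only when that node becomes open and unflagged.

*The final state.* Suppose the algorithm stops. Let $y^0$ be the admissible vector that is 0 on all open nodes. By I1, the nodes reached under $y^0$ are exactly the lit nodes.

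Every lit node $c\ne\rho$ is fixed. Indeed, if $c$ were open, we could flip its bit in $y^0$. The new vector would be admissible, since each flag constraint involves two open nodes. It would give a different placement with the same answers.

Let $X$ be the set of unlit nodes. If $X$ is empty, I4 gives at least $L$ coins. Otherwise, the nodes of $X$ are branching points and have at least $2|X|$ children in total. At most $|X|-1$ of these children belong to $X$, because a highest node of $X$ has no parent in $X$. So at least $|X|+1$ lit nodes have an unlit parent. By I4, the number of coins is at least
$$\big(L-|X\setminus\{\rho\}|\big)+\big(|X|+1\big).$$
This equals $L+1$ if $\rho$ is lit and $L+2$ if it is not. ∎

Theorem IV.1 follows by presenting each query to the adversary as two consecutive tests. For a binary tree, $L=2N-2$.

## V. The Pairing Algorithm

The Pairing Algorithm (PA) works upward through $T$. For every reached node $v$, it keeps a *representative* $r(v)$, which is a receiver that reaches $v$.

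> **Algorithm 1 (PA).**
> 1. Make every receiver its own representative.
> 2. Visit each branching point $v$ after its children. Let $c_1,\dots,c_n$ be its children that have representatives.
>    - Query $(r(c_1),r(c_2))$, $(r(c_3),r(c_4))$, and so on. If $n$ is odd, use one more query for the test $(r(c_n),v)$.
>    - Record the value of the test $(r(c_j),v)$ as $y_{c_j}$.
>    - If one of these values is 1, take the corresponding receiver as $r(v)$.
> 3. Set all unrecorded bits to 0 and output the resulting placement.

**Theorem V.1.** *PA identifies the placement in $O(N)$ time, using at most*
$$P(T):=\sum_v\lceil d_v/2\rceil\le\min\{N-1,\ \tfrac43Q^*(T)\}$$
*queries. We have $P(T)<N-1$ if some $d_v\ge4$. If at most one $d_v$ is odd, then $Q^*(T)=P(T)=\lceil L/2\rceil$.*

*Proof.* If $r(c)$ reaches a child $c$ of $v$, then the test $(r(c),v)$ equals $y_c$. Also, $v$ is reached exactly when some reached child has bit 1. By induction, exactly the reached nodes obtain representatives, and their bits are recorded correctly. These bits determine the placement, which one downward pass computes.

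The visit to $v$ takes $O(d_v)$ time and at most $\lceil d_v/2\rceil$ queries. For $d\ge2$ we have $\lceil d/2\rceil\le d-1$, strictly if $d\ge4$, and $\lceil d/2\rceil\le\frac43\cdot\frac d2$. The bounds follow by summing and applying Theorem IV.1. If at most one $d_v$ is odd, then $P(T)=\lceil L/2\rceil$, which matches that theorem. ∎

## VI. The Cluster Algorithm

When many $d_v$ are odd, $Q^*(T)$ can differ from both $\lceil L/2\rceil$ and $P(T)$ by a constant fraction of $N$ (Proposition VI.6). We now give an algorithm that approaches $Q^*(T)$ on all trees. Running times refer to the word RAM.

**Theorem VI.1.** *For every tree $T$ and every integer $k\ge2$, the Cluster Algorithm identifies the placement in time $O(N)+2^{O(k\log k)}$, using at most*
$$Q^*(T)+\frac{2N}{k+1}\Big(1+\lceil\log_2(k+1)\rceil\Big)$$
*queries. For a suitable $k=\Theta(\log N/\log\log N)$, it runs in $O(N)$ time and uses at most*
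$$\left(1+O\!\left(\frac{(\log\log N)^2}{\log N}\right)\right)Q^*(T)$$
*queries. All implied constants are absolute.*

### A. Clusters and Their Costs

Let $U$ be a set of branching points that contains $\rho$. Deleting $U$ splits the remaining nodes into connected components, which we call *clusters*. Every receiver belongs to a cluster. The top node $t_C$ of a cluster $C$ has its parent in $U$.

A test $(R,b)$ is *local to $C$* if both $R$ and $b$ belong to $C$. Its value depends only on the bits of $C\setminus\{t_C\}$.

In the *local game* on $C$, these bits are hidden. A move asks either one local test, or both tests of a query when both are local. The game ends when the values of all local tests are determined. Its cost is
$$2q_C+a_C ,$$
where $q_C$ is the number of moves, $a_C=1$ if some receiver in $C$ reaches $t_C$, and $a_C=0$ otherwise. The term $a_C$ pays for the half query that is still needed to learn $y_{t_C}$.

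Let $H(C)$ be the minimax cost of this game. Formally, let $K$ be the set of local bit vectors consistent with the answers so far. If all local tests are constant on $K$, then so is $a_C$, and we set $h(K)=a_C$. Otherwise we set
$$h(K)=2+\min_{\text{moves}}\ \max_{\text{answers}}\ h(K'). \tag{2}$$
Here the minimum is over moves whose answer is not constant on $K$, and $K'$ is the nonempty subset of $K$ that gives the answer. Then $H(C)$ is the value of $h$ on the set of all local vectors. For example, a cluster consisting of one receiver has $H(C)=1$.

**Lemma VI.2.** *For every choice of $U$, we have $Q^*(T)\ge\big\lceil\frac12\sum_C H(C)\big\rceil$.*

*Proof.* The adversary sets to 0 the bits of all cluster tops and of all nodes in $U\setminus\{\rho\}$. A test that is not local to any cluster contains the top of its receiver's cluster, so its value is 0.

A query at a node of $C$ amounts to at most one move in the game on $C$, and to no move in any other game. The adversary answers this move so as to maximize $h$. By (2), each move lowers $h$ by at most 2. The games use disjoint sets of bits, so all answers are jointly consistent.

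When the algorithm stops, the placement determines all local tests, so every game has ended. Hence $2q_C+a_C\ge H(C)$ for every $C$.

Suppose that $a_C=1$, and let $u\in U$ be the parent of $t_C$. Flipping $y_{t_C}$ to 1 changes the placement. The only tests that this flip can affect are the tests $(R,u)$ with $R\in C$, since every other test through $t_C$ contains another bit that was set to 0. Thus some query at $u$ contains a receiver of $C$.

A query contains two receivers, so there are at least $\frac12\sum_C a_C$ queries at nodes of $U$. None of them is counted in any $q_C$. The total number of queries is therefore at least
$$\sum_C q_C+\frac12\sum_C a_C\ge\frac12\sum_C H(C).\qquad∎$$

### B. Properties of the Cluster Algorithm

> **Algorithm 2 (Cluster Algorithm, for a given $U$).**
> 1. Play an optimal strategy in the local game of each cluster, using one query per move.
> 2. Visit each $u\in U$ after all its descendants in $U$.
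>    - (a) Take a representative of each reached child of $u$. Test these receivers at $u$ in pairs, as in PA.
>    - (b) If $u$ is reached and its parent lies in a cluster $C$, take a representative $r$ of $u$. By binary search, find the highest node that $r$ reaches on the path from $u$ to $t_C$.
> 3. Output the placement determined by the answers.

**Lemma VI.3.** *Suppose that every cluster has at most $k$ nodes, and let $\lambda=\lceil\log_2(k+1)\rceil$. Then Algorithm 2 is correct and uses at most*
$$\Big\lceil\tfrac12\sum_C H(C)\Big\rceil+(|U|-1)(1+\lambda)$$
*queries.*

*Proof.* We show by induction that, after the visit to $u$, all tests ending in $T_u$ are known.

Before the visit, consider a test $(R,b)$ with $b$ strictly below $u$. If $b\in U$, the test is known by induction. If the test is local, it is known from Step 1. Otherwise $b$ lies in a cluster $C$, and the upward path from $R$ enters $C$ from a node $u'\in U$ that has already been visited. We know whether $R$ reaches $u'$. If it does not, the test is 0. If it does, its climb from $u'$ agrees with that of the representative of $u'$, which Step 2(b) has determined up to $t_C$.

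We therefore know the reached children of $u$ and a representative of each. Step 2(a) finds their bits, which determines all tests ending at $u$. This completes the induction. Taking $u=\rho$ proves correctness.

Next we count queries. Let $n_u$ be the number of reached children of $u\in U$. Each such child is of one of three kinds:

- the top of a cluster with $a_C=1$;
- a node of $U$;
- the top of a cluster with $a_C=0$.

Charge a child of the second kind to itself. A child of the third kind is reached by a receiver outside $C$, so we can charge it to a node of $U$ whose parent lies in $C$. No node is charged twice, and $\rho$ is never charged. Hence
$$\sum_{u\in U}n_u\le\sum_C a_C+|U|-1 .$$
Steps 1 and 2(a) therefore use at most
$$\sum_C q_C+\sum_{u\in U}\frac{n_u+1}{2}\le\frac{1+\sum_C H(C)}{2}+|U|-1$$
queries. The number of queries is an integer, so it is at most $\lceil\frac12\sum_C H(C)\rceil+|U|-1$.

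In Step 2(b), the nodes reached by $r$ form a nonempty initial segment of a path with at most $k+1$ nodes. Each search thus takes at most $\lambda$ queries, and there are at most $|U|-1$ searches. ∎

*Proof of Theorem VI.1.* We choose $U$ in one upward pass. Let $s(v)$ be one plus the sum of $s(c)$ over the children $c\notin U$ of $v$. Put $v$ into $U$ if $s(v)>k$ or $v=\rho$. No receiver is selected, and every cluster has at most $k$ nodes.

For distinct $u\in U$, the sets of nodes counted by $s(u)$ are disjoint. There are at most $2N-1$ nodes, so $|U|-1\le2N/(k+1)$. Lemmas VI.2 and VI.3 now give the query bound.

For the running time, note that a local game depends only on an ordered rooted tree with at most $k$ nodes and with its receivers marked. There are $2^{O(k)}$ such shapes. A set $K$ arising in play is described by a lower and an upper bound on the climb of each receiver. So each shape has at most $k^{2k}$ states.

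Each state has $O(k^2)$ moves, and we can evaluate them by enumerating at most $2^k$ vectors. Thus (2), the optimal moves, and the representatives and bits in the final states can be tabulated for all shapes in time $2^{O(k\log k)}$.

An optimal strategy makes fewer than $|C|$ moves, because testing reached nodes one at a time from the bottom shows that $H(C)\le2|C|-1$. With the tables, Step 1 takes $O(|C|)$ time per cluster. We store a representative and a bit for each reached node as they become known. Step 2(a) then takes $O(d_u)$ time, and Step 2(b) takes $O(k)$ time, including the updates along its path. Together with the final downward pass, this is $O(N)$.

Finally, for large $N$ take $k=\lfloor\gamma\log N/\log\log N\rfloor$, where $\gamma>0$ is a constant small enough that the tables take $O(N)$ time. The additive term is then $O(N(\log\log N)^2/\log N)$. The multiplicative bound follows from $Q^*(T)\ge L/2\ge N/2$. ∎

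### C. Exact Values

When $U=\{\rho\}$, the bounds of Lemmas VI.2 and VI.3 coincide. This gives an exact formula for $Q^*(T)$.

Write $H(v)$ for the cost of the cluster consisting of all of $T_v$. It is the least worst-case value of $2q+a$ over all algorithms for $T_v$, where $q$ is the number of queries and $a$ indicates that $v$ is reached. With the convention $Q^*(T_v)=0$ for a receiver $v$, we have
$$H(v)\in\{2Q^*(T_v),\ 2Q^*(T_v)+1\}.$$
Call $v$ *heavy* if $H(v)$ takes the larger value. Every receiver is heavy.

**Theorem VI.4.** *Let $m_v$ be the number of heavy children of a branching point $v$. Then*
$$Q^*(T)=\sum_v\lceil m_v/2\rceil .$$

*Proof.* Apply Lemmas VI.2 and VI.3 to $T_v$ with $U=\{v\}$. With $c$ ranging over the children of $v$, they give
$$Q^*(T_v)=\Big\lceil\tfrac12\sum_cH(c)\Big\rceil=\sum_cQ^*(T_c)+\lceil m_v/2\rceil .$$
The claim follows by induction. ∎

**Corollary VI.5.** *Suppose that each branching point $v\ne\rho$ either has a receiver as a child, or has at most one branching point with an odd number of children in $T_v$. Then $Q^*(T)=P(T)$.*

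*Proof.* By Theorem VI.4, it suffices to show that each such $v$ is heavy.

Suppose that $v$ has a receiver $R$ as a child. Run the adversary of Lemma VI.2 on $T_v$ with $U=\{v\}$, but set $y_R=1$. The test $(R,v)$ must still be asked, so the same count forces $\lceil\frac12\sum_cH(c)\rceil=Q^*(T_v)$ queries. Since $v$ is now reached, it is heavy.

In the other case, Theorem V.1 gives $Q^*(T_v)=\lceil L_v/2\rceil$, where $L_v$ is the value of $L$ for $T_v$. Lemma IV.2 forces either at least $Q^*(T_v)$ queries with $v$ reached, or at least $Q^*(T_v)+1$ queries. Again $v$ is heavy. ∎

### D. Comparison to REA

The simulations in [1] use stars, two families of binary trees, and perfect ternary trees. The results above settle the stars and the binary trees. On perfect ternary trees, both REA and PA have worst-case bound $N-1$, and the next result shows that this is not optimal.

**Proposition VI.6.** *A perfect ternary tree with $N\ge81$ receivers satisfies*
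$$\tfrac{78}{81}N\le Q^*(T)\le\tfrac{79}{81}N-1 .$$
*In particular, $Q^*(T)=78$ when $N=81$.*

*Proof.* Let receivers have height 0. Nodes of height 1 are heavy by the preceding proof. We show that nodes of height 2 are heavy and that nodes of height 3 are not.

*Height 2.* For such a node $v$, Theorem VI.4 gives $Q^*(T_v)=8$. The adversary answers 1 to all tests until the first query at $v$, which must eventually be made. Name the children of $v$ so that this query passes through $c_1$ and $c_2$. The adversary sets $y_{c_1}=y_{c_2}=0$ and $y_{c_3}=1$. It gives bit 0 to the first receiver below $c_3$ whose first test ends at $v$, if there is one. All other receivers get bit 1. Then $v$ is reached.

Each receiver below $c_1$ or $c_2$ needs a test ending at its parent. This takes four queries in total. Each receiver below $c_3$ must be tested, and some test must pass through $c_3$ to $v$.

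Suppose that only two queries contain receivers below $c_3$. Then one is at $c_3$, and the other is at $v$ and contains the third receiver. That receiver has bit 0, so $y_{c_3}$ remains undetermined. Hence three such queries are needed. Including the first query at $v$, there are at least $4+3+1=8$ queries, so $v$ is heavy.

*Height 3.* For such a node $w$, we now have $Q^*(T_w)=26$. We give an algorithm that uses at most 26 queries, and at most 25 if $w$ is reached.

Put $g(R)=R$ for each receiver. Working upward, query $(g(c_1),g(c_2))$ at each branching point $v$ with children $c_1,c_2,c_3$. If one of these two receivers reaches $v$, take it as $g(v)$. Otherwise put $g(v)=g(c_3)$. By induction, $v$ is reached if and only if $g(v)$ reaches it.

This takes 13 queries. The placement will be determined once we also know the 13 *deferred* tests $(g(c_3),v)$, one for each $v$. There are two cases.

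- Some query at a node $v$ of height 2 or 3 returned 1 through a child $c$. Then $y_c=1$, so the deferred test of $c$ can be extended to $v$ without changing its value. It then forms a single query with the deferred test of $v$. Thus 25 queries suffice.
- No such query returned 1. Then the deferred tests of $w$ and of its third child both concern $g(w)$. Ask the test at $w$ first. If it is 1, so is the other, and 25 queries suffice. If it is 0, then $w$ is unreached and 26 suffice.

Hence $H(w)\le52$, and $w$ is not heavy.

In Theorem VI.4, the nodes of heights 1, 2 and 3 therefore contribute $2(N/3+N/9+N/27)=78N/81$. Those of height 4 contribute nothing. The $(N/81-1)/2$ higher nodes contribute at most 2 each. ∎

The table lists the resulting values. For all these trees, [1] proves only the range (1).

| Tree $T$ | $Q^*(T)$ |
|---|---|
| Star | $\lceil N/2\rceil$ |
| Any binary tree | $N-1$ |
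| All $d_v$ equal to an even $d$ | $\dfrac{d(N-1)}{2(d-1)}$ |
| Every branching point has a receiver as a child | $\sum_v\lceil d_v/2\rceil$ |
| Perfect ternary, $N\ge81$ | between $78N/81$ and $79N/81-1$ |

## VII. Extensions

### A. Extension to a Known Second Tree

The bounds and algorithms of [1] use only the tree of $S_1$, although that paper notes that the tree of $S_2$ can also be taken as given. When $T$ is binary, this information does not help in the worst case.

**Theorem VII.1.** *Let $T$ be binary, and let $T'$ be any logical tree on the same receivers. An algorithm that is told that $T'$ is the tree of $S_2$ still needs $N-1$ queries in the worst case.*

*Proof.* Call a bit vector *disjoint* if no node has two children with bit 1. Under such a vector, the paths from $J_i$ to $R_i$ are pairwise disjoint. Its placement can therefore be realized with $T'$ as the tree of $S_2$: take a separate copy of $T'$, and end its last link toward $R_i$ at $J_i$.

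We modify the adversary of Lemma IV.2. Suppose that a query at $b$ arrives and that one of its two tests falls under Rule 2. Apply that rule, and let $s$ be the other child of $b$. The node $s$ is not fixed to 1, since $b$ was unlit. If $s$ is still open, fix it to 0, give it the coin of the second test, and remove any flag from its children. Answer 0 to the second test. These steps preserve I1–I4.

If neither test falls under Rule 2, process them in turn as before. The first test changes nodes only in its own branch below $b$ and fixes no node to 1. So the second test still does not fall under Rule 2.

Every lit branching point now has one child fixed to 1 and the other fixed to 0. Hence $y^0$ is disjoint, and every open node has an unlit parent. Flipping one open bit of $y^0$ therefore gives another disjoint vector.

The final argument of Lemma IV.2 uses only these vectors, and all of them are compatible with $T'$. It yields at least $2N-2$ tests, and so at least $N-1$ queries. ∎

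### B. Extension to $M$-by-$N$ Topologies

Suppose that $M$ source trees are given. For every $a<b$ and every $i$, we must locate the joining point of $P_{ai}$ and $P_{bi}$ on the tree of $S_a$. Running PA on each pair of sources uses at most $\binom M2(N-1)$ queries, the worst-case count stated in [1]. Applying the covering argument of [1], [3] to each pair shows that the factor $\binom M2$ cannot be avoided.

**Proposition VII.2.** *For any $M$ source trees, at least $\binom M2\lceil N/2\rceil$ queries are needed in the worst case.*

*Proof.* Take disjoint copies of the trees, and let their last links toward each $R_i$ meet just above $R_i$. Suppose that no query contains all of $S_a$, $S_b$ and $R_i$. Redirect the last link of $S_b$ toward $R_i$ so that it enters the tree of $S_a$ just above the parent of $R_i$.

This preserves A1–A3, all logical source trees, and the logical topology of every queried quartet. It moves the joining point of $P_{ai}$ and $P_{bi}$ to another link, so the algorithm cannot have stopped. Each pair of sources must therefore be queried with every receiver, which takes $\lceil N/2\rceil$ queries per pair. ∎

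## VIII. Conclusion

The number of quartets needed to merge a second source into a known tree depends on the shape of the tree, and both ends of the range (1) occur. We determined this number exactly for all trees with even out-degrees, including all binary trees, and for all trees in which every branching point has a receiver as a child. For every other tree, the Cluster Algorithm attains it up to a factor $1+o(1)$ in linear time.

The $o(1)$ term decays slowly, so PA is the natural choice for networks of moderate size. We leave open whether $Q^*(T)$ can be computed exactly in polynomial time for all trees. By Theorem VI.4, it would suffice to decide efficiently which nodes are heavy.

## References

[1] P. Sattari, M. Kurant, A. Anandkumar, A. Markopoulou, and M. Rabbat, "Active learning of multiple source multiple destination topologies," *IEEE Trans. Signal Processing*, vol. 62, no. 8, 2014. arXiv:1212.2310.

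[2] M. Rabbat, M. Coates, and R. Nowak, "Multiple-source Internet tomography," *IEEE J. Selected Areas in Communications*, vol. 24, no. 12, 2006.

[3] P. Sattari, C. Fragouli, and A. Markopoulou, "Active topology inference using network coding," arXiv:1007.3336.

[4] R. Castro, M. Coates, G. Liang, R. Nowak, and B. Yu, "Network tomography: Recent developments," *Statistical Science*, vol. 19, no. 3, 2004.

[5] A. Krishnamurthy and A. Singh, "Robust multi-source network tomography using selective probes," in *Proc. IEEE INFOCOM*, 2012.

[6] M. Ettehad, N. Duffield, and G. Berkolaiko, "Optimizing consistent merging and pruning of subgraphs in network tomography," arXiv:1908.03519.

[7] N. Duffield, "Network tomography of binary network performance characteristics," *IEEE Trans. Information Theory*, vol. 52, no. 12, 2006.

[8] N. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," in *Proc. IEEE INFOCOM*, 2007.

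[9] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," *IEEE Trans. Information Theory*, vol. 58, no. 1, 2012.

[10] A. Karbasi and M. Zadimoghaddam, "Sequential group testing with graph constraints," in *Proc. IEEE Information Theory Workshop*, 2012.

[11] R. Lipton and R. Tarjan, "Applications of a planar separator theorem," *SIAM J. Computing*, vol. 9, no. 3, 1980.

[12] H. Gabow and R. Tarjan, "A linear-time algorithm for a special case of disjoint set union," *J. Computer and System Sciences*, vol. 30, no. 2, 1985.

[13] S. Pettie and V. Ramachandran, "An optimal minimum spanning tree algorithm," *J. ACM*, vol. 49, no. 1, 2002.
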